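\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\def\prf{\noindent{\bf Proof. }}
\def\qed{\hspace{.1in}$\blacksquare$\medskip}
\def\RR{{\mathbb R}}
\def\Pr{{\mathbf P}}
\def\E{{\mathbf E}}
\def\crit{\mathsf{crit}}
\def\dist{\mathrm{dist}}
\def\Lip{\mathrm{Lip}}
\def\BB{{\cal B}}
\def\LL{{\cal L}}
\def\NN{{\cal N}}
\def\FF{{\cal F}}
\def\eps{\varepsilon}

\title{On the gains for which a stochastic gradient converges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
Suppose that every gradient orbit of a smooth potential converges. We
determine the possible sets of gains $A$ for which the stochastic gradient
algorithm with steps $A/n$ and Gaussian noise nevertheless fails to converge.
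In the plane this set is empty. From dimension three on, it can be any
$F_\sigma$ set bounded away from zero, and no other set. In particular,
Bena\"{\i}m's spectral condition is sharp.
\end{abstract}

\section{Introduction}
Let $V:\RR^m\to\RR$ be a smooth potential and let $(x_n)$ be given by
\begin{equation}\label{eq:sg}
x_{n+1}=x_n-\gamma_{n+1}(\nabla V(x_n)+U_{n+1}),
\end{equation}
where $(U_n)$ is a martingale difference sequence. Unless otherwise stated
$\gamma_n=A/n$, and we call $A>0$ the {\em gain}. The limit set $\LL(x_n)$ of
a bounded sample path is a connected part of the critical set $\crit(V)$, but
it need not be a point. For $C\subset\crit(V)$, write $\Lambda(C)$ for the set
of all eigenvalues of the matrices $-D^2V(p)$, $p\in C$.

Bena\"{\i}m \cite{B16} obtains convergence to a point in two steps. First, if
\begin{equation}\label{eq:gap}
\Big]-\frac1{2A},0\Big[\ \not\subset\ \Lambda(C)
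\end{equation}
for $C=\LL(x_n)$, then the path is asymptotic to a single orbit of the gradient
flow. Second, if $V$ is analytic, this orbit converges by \L ojasiewicz's
theorem \cite{Loja}. Under a \L ojasiewicz inequality, however, convergence can
be proved without (\ref{eq:gap}) (see \cite{Tadic,DK}), so one may suspect that
(\ref{eq:gap}) is only a feature of the method. In this note we keep nothing but
the outcome of the second step, and ask:
\begin{quote}
{\em If all the gradient orbits converge, for which gains does the algorithm
converge?}
\end{quote}

Call $V$ {\em admissible} if it is $C^\infty$, tends to $+\infty$ at infinity,
has a bounded Hessian, and if every forward orbit of $\dot x=-\nabla V(x)$
converges. Take the $U_n$ independent and standard Gaussian, and define the set
of {\em bad gains}
$$\BB(V)=\{A>0\ :\ \Pr((x_n)\mbox{ does not converge})>0\}.$$
This set does not depend on $x_0$, because the law of $x_1$ is equivalent to
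Lebesgue measure. Recall that an $F_\sigma$ set is a countable union of closed
sets.

\begin{theorem}\label{th:main}
\begin{description}
\item[(i)] If $m\le2$, then $\BB(V)=\emptyset$ for every admissible $V$.
\item[(ii)] If $m\ge3$, a set $\BB\subset\,]0,\infty[$ equals $\BB(V)$ for some
admissible $V$ if and only if it is an $F_\sigma$ set bounded away from $0$.
\end{description}
\end{theorem}

Thus convergence is not monotone in the gain. There is a potential with exactly
one bad gain, and another whose bad gains are the rationals in $[1,\infty[$. By
Baire's theorem, there is none whose bad gains are the irrationals in
$[1,\infty[$. The existence statement has the following more precise form.

\begin{theorem}\label{th:ex}
Let $m\ge3$, $A_0>0$, and let $\BB\subset[A_0,\infty[$ be an $F_\sigma$ set.
There exists an admissible $V$ such that
\begin{description}
\item[(a)] every forward gradient orbit has finite length;
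\item[(b)] $\Lambda(\crit(V))=[-\frac1{2A_0},0]$;
\item[(c)] $\BB(V)=\BB$;
\item[(d)] for all $A>0$ and $1/2<\beta<1$, the algorithm with steps
$An^{-\beta}$ and standard Gaussian noise fails to converge with positive
probability.
\end{description}
\end{theorem}

\begin{remark}
{\rm Take $\BB=[A_0,\infty[$. The algorithm then converges almost surely {\em if
and only if} (\ref{eq:gap}) holds for $C=\crit(V)$. For $A\ge A_0$ it is, with
positive probability, asymptotic to no orbit. So the shadowing conditions of
\cite{BH96,B16} are sharp for gradient systems, endpoint included.}
\end{remark}

The planar case comes from a criterion which holds for all gains and all
dimensions. Call $p\in\crit(V)$ a {\em transit point} if there are $r>0$ and a
sequence of forward orbit segments which leave the ball $B(p,r)$, whose initial
points tend to $p$, and on which $V$ tends uniformly to $V(p)$. A Lyapunov
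stable equilibrium is not a transit point. Neither is a point at which a
\L ojasiewicz inequality holds (see Section \ref{sec:back}).

\begin{theorem}\label{th:transit}
Let $V$ be $C^2$, $\gamma_n=A/n$, and let $(U_n)$ be a martingale difference
sequence bounded in $L^2$. Almost surely on the event that $(x_n)$ is bounded
and does not converge, every $p\in\LL(x_n)$ is a transit point and satisfies
$\dim\ker D^2V(p)\ge2$.
\end{theorem}

The classical smooth examples of non convergence \cite{PdM,AMA} rest on a
gradient orbit that does not converge. Other counterexamples, such as
\cite{RZ,Kong}, belong to the setting of Lipschitz potentials. In dimension one,
noise carries the process past a degenerate equilibrium that stops the flow when
the steps decrease slowly enough, but such an equilibrium remains a possible
limit for steps $1/n$ \cite{Pem91,Kar}. Our mechanism is different, and we know
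of no earlier admissible potential with a bad gain. The kernel condition in
Theorem \ref{th:transit} is a stochastic counterpart of a theorem of Hale and
Raugel \cite{HR}.

\paragraph{Outline} Section \ref{sec:back} collects the classical facts that we
use. Section \ref{sec:conv} proves Theorem \ref{th:transit} and the restrictions
on $\BB(V)$ stated in Theorem \ref{th:main}. Section \ref{sec:nonconv} proves
Theorem \ref{th:ex}.

\section{Notation and background}\label{sec:back}
Let $\Phi$ be the flow of $-\nabla V$. A {\em perturbed orbit} is a pair $(X,Y)$
of paths, with $Y$ locally Lipschitz, such that
$$\dot Y(t)=-\nabla V(X(t))\quad\mbox{for almost every }t.$$
It is {\em exponential} if $\|X(t)-Y(t)\|=O(e^{-ct})$ for some $c>0$. True
orbits correspond to $X=Y$.

\begin{example}[The algorithm]\label{ex:alg}
{\rm Suppose that $\sum\gamma_n=\infty$, $\sum\gamma_n^2<\infty$ and that
$(U_n)$ is bounded in $L^2$. Let $\{\FF_n\}$ be the filtration and put
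$$\tau_n=\sum_{i\le n}\gamma_i,\qquad M_n=\sum_{i>n}\gamma_iU_i,\qquad
\sigma_n^2=\sum_{i>n}\gamma_i^2 .$$
For $\tau_n\le t<\tau_{n+1}$ set
$$X(t)=x_n,\qquad Y(t)=x_n-M_n-(t-\tau_n)\nabla V(x_n).$$
This is a perturbed orbit. If $\gamma_n=A/n$, Doob's inequality on dyadic blocks
and the Borel--Cantelli lemma give $\|M_n\|=o(n^{-1/3})$ almost surely. For
bounded paths, it follows that $\|X(t)-Y(t)\|=O(e^{-t/(3A)})$.}
\end{example}

\begin{example}[Gaussian noise]\label{ex:gauss}
{\rm With standard Gaussian noise, $M_n$ is independent of $\FF_n$ and has law
$N(0,\sigma_n^2I)$. Hence $\sum_n\Pr(\|M_n\|>\sigma_n(\log n)^{2/3})<\infty$.
Moreover, for $\tau_n\le t<\tau_{n+1}$, each coordinate of $Y(t)$ has, given
$\FF_n$, a density bounded by $1/\sigma_n$. For such $t$ and $n\ge1$,
$$\sigma_n\asymp e^{-t/(2A)}\ \mbox{ if }\gamma_n=\frac An,\qquad
\sigma_n\asymp t^{-\nu},\ \ \nu=\frac{2\beta-1}{2-2\beta},\ \mbox{ if }
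\gamma_n=\frac A{n^\beta}.$$
If $V$ is admissible, $V(x_n)$ converges by the Robbins--Siegmund theorem, so
that $(x_n)$ is almost surely bounded.}
\end{example}

Along a bounded exponential perturbed orbit,
$$\frac d{dt}V(Y)\le-\frac12\|\nabla V(Y)\|^2+C\|X-Y\|^2 .$$
Therefore $V(Y(t))$ converges, and $\nabla V(Y(t))$ tends to zero because it is
square integrable and uniformly continuous. The limit set is thus a compact
connected subset of $\crit(V)$ on which $V$ is constant.

Suppose that $|V-V(p)|^{1-\theta}\le c_0\|\nabla V\|$ near $p$, with
$0<\theta<1$. By \L ojasiewicz's argument, an orbit segment from $x$ to $x'$ in
this neighborhood has length at most
$\frac{c_0}\theta(|V(x)-V(p)|^\theta+|V(x')-V(p)|^\theta)$. So $p$ is not a
transit point.

We need only one global shadowing result, which goes back to Hirsch
\cite{Hirsch}. It combines Theorem 9.3 of \cite{BH96} (Theorem 8.9 of
\cite{B99}) with the error rate given by Proposition 8.3 of \cite{B99}. Its
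hypothesis is a special case of (\ref{eq:gap}).

\begin{proposition}\label{prop:BH}
Let $V$ be admissible, $\gamma_n=A/n$, and let the noise be standard Gaussian.
Almost surely on the event $\{\min(\Lambda(\LL(x_n))\cup\{0\})>-\frac1{2A}\}$,
there exists $z$ such that $\|x_n-\Phi_{\tau_n}(z)\|\to0$. In particular $(x_n)$
converges on this event.
\end{proposition}

\section{Strict convergence without a spectral condition}\label{sec:conv}
At a single critical point the spectrum is finite, so a gap is always available
locally. Fix $A>0$ and $p\in\crit(V)$, and translate $p$ to the origin. Let
$H=D^2V(0)$, and choose $0<\mu\le1/(16A)$ such that $H$ has no nonzero
eigenvalue in $[-4\mu,4\mu]$.

Multiplying $Hx-\nabla V(x)$ by a cutoff at a small scale, we get an arbitrarily
small $r>0$ and a compactly supported map $R$, as smooth as $\nabla V$, such that
$$\Lip(R)\le\mu/4,\qquad F(x):=-Hx+R(x)=-\nabla V(x)\ \mbox{ on }B(0,r).$$
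Let $\Psi$ be the flow of $F$. Let $P$ be the orthogonal projection onto the sum
of the eigenspaces of $H$ with positive eigenvalue. For functions on
$[t_0,\infty[$ set $\|h\|_\eta=\sup_te^{\eta(t-t_0)}\|h(t)\|$. The next lemma is
the usual Lyapunov--Perron argument.

\begin{lemma}\label{lem:LP}
Let $Y$ be locally Lipschitz on $[t_0,\infty[$, and suppose that
$\xi=\dot Y-F(Y)$ satisfies $\|\xi\|_{2\mu}<\infty$. There is a unique $z$ such
that $D(t)=\Psi_{t-t_0}(z)-Y(t)$ satisfies $PD(t_0)=0$ and $\|D\|_\mu<\infty$.
Furthermore $\|D\|_{2\mu}\le\frac4\mu\|\xi\|_{2\mu}$.
\end{lemma}

\prf The operator
$${\cal G}h(t)=\int_{t_0}^te^{-(t-v)H}Ph(v)\,dv
-\int_t^\infty e^{-(t-v)H}(I-P)h(v)\,dv$$
has norm at most $2/\mu$ for both $\|\cdot\|_\mu$ and $\|\cdot\|_{2\mu}$. The
requirements on $D$ are equivalent to $\|D\|_\mu<\infty$ and
\begin{equation}\label{eq:fix}
D={\cal G}\big(R(Y+D)-R(Y)-\xi\big).
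\end{equation}
The right hand side is a contraction of ratio $1/2$ for both norms. \qed

\paragraph{Proof of Theorem \ref{th:transit}}
Let $(X,Y)$ be as in Example \ref{ex:alg}, and suppose that $\LL=\LL(x_n)$
contains $p$ and another point. Choose $r$ as above, with
$\LL\not\subset B(p,r)$. Take $t_j\to\infty$ with $Y(t_j)\to p$, and let $t_j'$
be the next exit time from $B(p,r/2)$.

Apply Lemma \ref{lem:LP} with $t_0=t_j$ to the path which equals $Y$ on
$[t_j,t_j']$ and follows $\Psi$ afterwards. Since $2\mu<1/(3A)$, we have
$\|\xi\|_{2\mu}\to0$ as $j\to\infty$. We obtain $\Psi$-orbits at uniform
distance $o(1)$ from $Y$ on $[t_j,t_j']$. These segments lie in $B(p,r)$, so
they are gradient orbits. As $V(Y(t))\to V(p)$, the point $p$ is a transit point.

The Hessian at $p$ is singular, since $p$ is not isolated in $\crit(V)$. Suppose
that its kernel has dimension one, and let $\Pi$ be the orthogonal projection
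onto its range. Near $p$, the map $\Pi\nabla V$ is a submersion onto this range.
Its zero set is a $C^1$ arc $\Gamma$, and
$\|\nabla V(x)\|\ge c\,\dist(x,\Gamma)$.

The continuum $\LL$ contains a nontrivial subcontinuum in every neighborhood of
$p$, hence a subarc of $\Gamma$. Let $q$ be an interior point of this subarc.
For $x$ near $q$, the points of $\Gamma$ closest to $x$ belong to $\LL$, so that
$$|V(x)-V(q)|\le C\,\dist(x,\Gamma)^2\le C'\|\nabla V(x)\|^2 .$$
Thus $q\in\LL$ is not a transit point, which contradicts the first part. \qed

We now let the gain vary. Continuity of each iterate with respect to $A$ shows
only that $\BB(V)$ is a countable union of $G_\delta$ sets. The following result
gives more.

\begin{theorem}\label{th:lsc}
Let $V$ be admissible and let the noise be standard Gaussian. The probability
that $(x_n)$ converges is a lower semicontinuous function of the gain.
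\end{theorem}

\prf Write $x_n^A$ for the process with gain $A$, using the same noise and the
same $x_0$ for all gains. Fix $A$ and let $A'\in[A/2,2A]$. The event
$$G_N=\Big\{\Big\|\sum_{i>n}U_i/i\Big\|\le n^{-1/3}\mbox{ for all }n\ge N\Big\}$$
is independent of $\FF_N$ and increases to an almost sure event. Cover
$\crit(V)$ by countably many open balls $B(p,r/4)$, with $r=r(p)$ as above. Up
to a null set, the event that $(x_n^A)$ converges is covered by the events
$$\Omega_{p,N}=G_N\cap\{x_n^A\in B(p,r/4)\mbox{ for all }n\ge N\},$$
where $N$ may be taken as large as we wish for each $p$. It is enough to show
that
\begin{equation}\label{eq:goal}
\lim_{A'\to A}\Pr\big(\Omega_{p,N}\cap\{(x_n^{A'})\mbox{ does not converge}\}\big)=0 .
\end{equation}
Take $p=0$ and $N\ge2A\|H\|$.

{\em Step 1: unstable points.} Suppose that $H$ has a negative eigenvalue. We
use a standard cone argument; see \cite{Pem90,RT} for general results on
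unstable equilibria. Let $P^u$ be the spectral projection onto the negative
eigenspaces. Let $\Delta_n$ be the difference of two solutions which have the
same noise and stay in $B(0,r)$ from time $N$ on. Put
$b_n=\|P^u\Delta_n\|-\|(I-P^u)\Delta_n\|$. If $b_n>0$, then
$\|\Delta_n\|\le2\|P^u\Delta_n\|$, whence
$b_{n+1}\ge(1+3\mu\gamma_{n+1})b_n$. This contradicts boundedness.

So, given $(U_i)_{i>N}$, the values of $x_N$ whose solution stays in $B(0,r)$
meet each line parallel to an unstable eigenvector at most once. They form a
Lebesgue null set. Since $x_N^A$ has a density and is independent of
$(U_i)_{i>N}$, we get $\Pr(\Omega_{p,N})=0$.

{\em Step 2: the shadowing map.} Suppose now that $H\ge0$, and fix
$(U_i)_{i>N}$ in $G_N$. Run the recursion with gain $A'$ and drift $F$ from
$x_N=x\in B(0,r)$. Define $(X,Y)$ as in Example \ref{ex:alg}, with $F$ in place
of $-\nabla V$. The constants below do not depend on $N$, $x$, $A'$ or the noise.
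The identity
$$Y(\tau_{n+1})=(I-\gamma_{n+1}H)Y(\tau_n)+\gamma_{n+1}(R(x_n)-HM_n)$$
gives $\|x_n\|\le C\log n$. Hence, for $\tau_n\le t<\tau_{n+1}$,
\begin{equation}\label{eq:small}
\|X(t)-Y(t)\|+\gamma_{n+1}\le Cn^{-1/3}\le CN^{-1/12}e^{-2\mu t}.
\end{equation}
Let $h(A',x)$ be the point $z$ given by Lemma \ref{lem:LP} with $t_0=\tau_N$ and
$\xi=F(X)-F(Y)$. Then $\|D\|_{2\mu}\le CN^{-1/12}$. For $N$ large, the distance
between $X(t)$ and $\Psi_{t-\tau_N}(h(A',x))$ is therefore at most $r/4$, and it
tends to $0$.

The map $h$ is continuous. Indeed $Y(\tau_N+\cdot)$ depends continuously on
$(A',x)$, uniformly on bounded time intervals. The conditions on $D$ thus pass
to the limit, and uniqueness in Lemma \ref{lem:LP} identifies every cluster
value of $h$.

Next, let $\Delta$ denote the difference of the quantities attached to two
initial points $x,x'$ and the same gain. Since $H\ge0$, both $\|\Delta X(t)\|$
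and $\|\Delta Y(t)\|$ are at most $e^{\mu(t-\tau_N)}\|x-x'\|$. Also
$\|\Delta X-\Delta Y\|\le C\gamma_{n+1}\|\Delta X\|$. For $G=F$ or $G=R$ we have
$$\|G(a+b)-G(a)-G(a'+b')+G(a')\|\le\Lip(G)\|b-b'\|+\Lip(DG)\|b'\|\|a-a'\| .$$
With $G=F$ and (\ref{eq:small}), this gives
$\|\Delta\xi\|_\mu\le CN^{-1/12}\|x-x'\|$. With $G=R$ and (\ref{eq:fix}), it
gives
$$\|\Delta D\|_\mu\le\tfrac12\|\Delta D\|_\mu+CN^{-1/12}\|x-x'\| .$$
Since $h(A',x)=x-M_N+D(\tau_N)$, we conclude that, for $N$ large,
\begin{equation}\label{eq:bilip}
\|h(A',x)-h(A',x')\|\ge\tfrac12\|x-x'\| .
\end{equation}

{\em Step 3: conclusion.} Let $K$ be the compact set of points whose forward
$\Psi$-orbit stays in the closed ball of radius $r/2$. On
$G_N\cap\{x_N^{A'}\in B(0,r)\}$ put $z_{A'}=h(A',x_N^{A'})$. If $z_{A'}\in K$,
the modified recursion stays in $B(0,r)$, so it coincides with $(x_n^{A'})$. It
is then asymptotic to a gradient orbit, and converges.

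On $\Omega_{p,N}$ we have $z_A\in K$ and $z_{A'}\to z_A$. For every open set
$O\supset K$, the upper limit in (\ref{eq:goal}) is therefore at most
$\sup_{A'}\Pr(z_{A'}\in O\setminus K)$. Now $x_N^{A'}$ is independent of
$(U_i)_{i>N}$ and has a density bounded by $(2N/A)^m$. By (\ref{eq:bilip}),
$$\Pr(z_{A'}\in O\setminus K)\le(4N/A)^m\,\mathrm{Leb}(O\setminus K),$$
which is arbitrarily small for a suitable $O$. \qed

\paragraph{Proof of Theorem \ref{th:main}}
For $m=1$, assertion (i) follows from Theorem \ref{th:transit}. For $m=2$, that
theorem shows that $\Lambda(\LL(x_n))=\{0\}$ on the event of non convergence. By
Proposition \ref{prop:BH}, this event has probability zero.

In any dimension, Proposition \ref{prop:BH} gives $A\notin\BB(V)$ when
$2A\sup\|D^2V\|<1$. By Theorem \ref{th:lsc}, the gains for which the probability
of convergence is at most $1-1/j$ form a closed set, and $\BB(V)$ is the union
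of these sets. The converse is Theorem \ref{th:ex}. \qed

\section{Non convergence for a prescribed set of gains}\label{sec:nonconv}
We first treat $m=3$ and $A_0=1/2$. Points of $\RR^3$ are written $(s,y,u)$, and
we put $\lambda=1/(2A)$.

Here is the idea. The coordinate $u$ is a clock which increases toward $1$
through infinitely many cycles, each with three stations. At the first station,
$s$ is pushed to the right, where $y$ is contracted for a long time $T$ at a
rate slightly larger than $1$. An orbit comes out with $|y|\ll e^{-T}$, whereas
the noise leaves $|y|\approx e^{-\lambda T}$. At the second station, $s$ is
pushed to the left, where $y$ is frozen. The third station stops the clock for
prescribed values of $y$. It stops all the orbits, and it stops the algorithm
for the gains that we select.

\paragraph{The potential}
Fix $C^\infty$ functions $a,c,g$ on $\RR$ as follows.
\begin{itemize}
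\item $a$ is nondecreasing, vanishes exactly on $]-\infty,-1]$, and equals $1$
on $[1,\infty[$.
\item $c$ is even, vanishes exactly on $[-2,2]$, and has $0\le c''\le1$ and $c'$
bounded.
\item $g$ is even, nondecreasing on $\RR^+$, equal to $y^2/2$ on $[-4,4]$, and
constant on $[5,\infty[$.
\end{itemize}
For $k\ge1$ let $u_k=1-2^{-k}$ and $\ell_k=2^{-k}/60$. The $k$-th cycle is
$[u_k,u_{k+1}]$, of length $30\ell_k$. For $i=1,2,3$, let $Z_{k,i}(h)$ be the
closed interval with center $u_k+(10i-5)\ell_k$ and radius $h\ell_k$.

Let $\chi_{k,i}$ be smooth, with values in $[0,1]$, equal to $1$ on $Z_{k,i}(3)$
and supported in $Z_{k,i}(4)$. Put $\psi_k(u)=u\chi_{k,3}(u)$. Let $f\ge0$ be
smooth, constant on $]-\infty,0]$, with zero set
$[1,\infty[\,\cup\bigcup_{k,i}Z_{k,i}(1)$. Define $V=V_0+W$, where
\begin{align*}
V_0&=a(s)g(y)+c(s)+c(y)+c(u),\qquad W=\int_u^1f+\sum_{k\ge1}W_k,\\
W_k&=\frac{2\ell_k}{T_k}\int_u^1\chi_{k,1}+\frac{2\ell_k}{T_k'}\int_u^1\chi_{k,2}
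-\delta_k\psi_k(u)Q_k(y)\\
&\quad+\eps_k\big[\chi_{k,1}(u)(g(y)-\arctan s)+\chi_{k,2}(u)\arctan s\big].
\end{align*}
The positive numbers $\eps_k,\delta_k,T_k,T_k'$ and the functions $Q_k$ are
chosen below. We always take $\eps_k,\delta_k,1/T_k,1/T_k'$ so small that each of
the four terms of $W_k$ has $C^{k+1}$ norm at most $2^{-k}$.

\paragraph{Constants fixed in advance}
There are compact intervals $I_k$ and numbers $0<\rho_k<\min(1,\min I_k)$ such
that
\begin{equation}\label{eq:Ik}
\begin{array}{l}
A\notin\BB\ \Rightarrow\ \lambda\in I_k\mbox{ for infinitely many }k,\\
A\in\BB\ \Rightarrow\ \dist(\lambda,I_k)>\rho_k\mbox{ for all large }k.
\end{array}
\end{equation}
To see this, write $\{1/(2A):A\in\BB\}$ as an increasing union of compact sets
$K_i$. Cover each open set $]0,\infty[\,\setminus K_i$ by compact intervals,
such that slightly larger closed intervals lie in this open set and form a
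locally finite family there. Then enumerate all the intervals, for all $i$, in
one sequence.

Choose $\eps_k<\min(1,c'(5/2))$ such that
$\eps_k(\sup g+2)|\chi_{k,i}'|\le f/2$ for $i=1,2$. Put
$$\kappa_k=\min(\eps_k,\rho_k)/20 .$$
When $u\in Z_{k,1}(3)$, the pair $(s,y)$ is driven by the planar potential
$$V^1=a(s)g(y)+c(s)+c(y)+\eps_k(g(y)-\arctan s).$$
It has no critical point in $[-3,3/2]\times[-3,3]$, because $\partial_yV^1=0$
forces $y=0$, and then $\partial_sV^1<0$. Also $\partial_sV^1<0$ for $1<s<2$.
When $u\in Z_{k,2}(3)$, the planar potential is
$$V^2=a(s)g(y)+c(s)+c(y)+\eps_k\arctan s,$$
and $\partial_sV^2\ge\eps_k/17$ for $-2\le s\le4$. Consequently there are
$0<\theta_k\le\kappa_k\ell_k/8$ and $d_k$ with the following property.
\begin{quote}
(P) Consider a path in $[-3,3]^2$ whose velocity is $-\nabla V^1$, evaluated
within distance $\theta_k$ of its position. After time $d_k$ it satisfies
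$s\ge3/2$. With $V^2$ in place of $V^1$, it satisfies $s\le-3/2$ after time
$d_k$.
\end{quote}
Indeed, for $\theta_k$ small, $V^1$ decreases at a definite rate until $s$
reaches $3/2$, and $s$ cannot cross this value backwards. The claim for $V^2$
follows from the bound on $\partial_sV^2$.

Increase $d_k$ so that $f/2\ge30\ell_k/d_k$ at the points of
$[u_k-\theta_k,u_{k+1}]$ at distance at least $\theta_k$ from $f^{-1}(0)$.
Finally, choose an increasing sequence $S_k\ge k$ with $S_k^{-1/k}\le\theta_k$.

\paragraph{Constants chosen by induction}
Suppose that the cycles $i<k$ are built, together with numbers $\Delta_i$. We
drop the index $k$ when possible, and make the following choices in order.
\begin{enumerate}
\item Take $T$ so large that
\begin{equation}\label{eq:T}
\kappa T\ge4d+2,\qquad\kappa T\ge S_k+1+\sum_{i<k}\Delta_i,\qquad
e^{\kappa T}\ge12(2T)^{k+3}.
\end{equation}
\item Put $w=e^{-(1+\eps/2)T}$ and
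$$\NN_k=[-w,w]\cup\Big\{y\ne0\ :\
\dist\Big(\frac1T\log\frac1{|y|},I_k\Big)\le\frac\rho2\Big\}.$$
This is a union of at most three nontrivial compact intervals, contained in
$[-e^{-\rho T/2},e^{-\rho T/2}]$.
\item Take $J\ge1$ such that $3t^2e^{2\kappa T-t/k}\le w/4$ for all $t\ge J$.
Put $\omega=\frac12\min(w,J^{-3}e^{-J})$.
\item Take $Q_k:\RR\to[0,1]$ smooth, with zero set $\NN_k$, and equal to $1$ at
distance at least $\omega$ from $\NN_k$. Take $\delta$ such that
$\delta|\psi_k'|\le f/2$ outside $Z_{k,3}(3)$.
\item Take $T'$ such that $T'/2\ge\max(d+1,S_{k+1},(2/\omega)^k)$.
\item Put $\Delta_k=30\ell_k/v_k$, where $v_k>0$ is the infimum over
$[u_k-\theta,u_{k+1}+\theta]$ of
$$\frac f2+\frac{2\ell}T\chi_{k,1}+\frac{2\ell}{T'}\chi_{k,2}
+\delta{\bf1}_{Z_{k,3}(3)} .$$
\end{enumerate}
The resulting $V$ is $C^\infty$, tends to $+\infty$ at infinity, and has a
bounded gradient and Hessian. For $u\le2$,
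\begin{equation}\label{eq:clock}
-\partial_uV\ge\frac f2+\sum_k\Big(\frac{2\ell_k}{T_k}\chi_{k,1}
+\frac{2\ell_k}{T_k'}\chi_{k,2}+\delta_kQ_k(y){\bf1}_{Z_{k,3}(3)}\Big)\ge0,
\end{equation}
and the first inequality is an equality when $u\in Z_{k,i}(1)$.

At a critical point, therefore, either $u\in[1,2]$, or $u\in Z_{k,3}(1)$ and
$y\in\NN_k$ for some $k$. In both cases $\nabla W$ and $D^2W$ vanish. It follows
that $|s|,|y|\le2$ and $a(s)y=0$, and that the Hessian of $V$ is
$\mathrm{diag}(0,a(s),0)$. All the points $(s,0,1)$ with $|s|\le2$ are critical.
Thus
\begin{equation}\label{eq:spec}
\Lambda(\crit(V))=[-1,0].
\end{equation}

\paragraph{Crossing one cycle}
For a perturbed orbit write $Y=(s,y,u)$ and $X=(\bar s,\bar y,\bar u)$.

\begin{lemma}\label{lem:cycle}
Suppose that $\alpha\ge S_k$, that
$Y(\alpha)\in[-3,3]^2\times[u_k,u_k+\ell_k]$, and that
$\|X(t)-Y(t)\|\le t^{-1/k}$ for $t\ge\alpha$. Then $(s,y)$ stays in $[-3,3]^2$,
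and there is an integer $j$ such that $|j-\alpha-T|\le\kappa T$ and
\begin{equation}\label{eq:y}
|y(j)|\le\frac w4+3e^{2\kappa T}\int_\alpha^je^{-(j-t)}\|X(t)-Y(t)\|\,dt .
\end{equation}
Moreover:
\begin{description}
\item[(i)] If $[y(j)-\omega,y(j)+\omega]\subset\NN_k$, then $u(t)<u_{k+1}$ for
all $t\ge\alpha$.
\item[(ii)] If $\dist(y(j),\NN_k)\ge2\omega$, then $u$ reaches $u_{k+1}$ at a
time in $[S_{k+1},\alpha+\Delta_k]$. Meanwhile $s$ takes both a value $\ge3/2$
and a value $\le-3/2$.
\end{description}
\end{lemma}

\prf We have $\|X-Y\|\le\theta$ after time $\alpha$. The drift of $s$ points
inward when $|\bar s|\ge5/2$, and so does the drift of $y$ when
$|\bar y|\ge5/2$. This proves the first claim.

By (\ref{eq:clock}), $u$ crosses $Z_{k,1}(2)$ during a time interval $[t_1,t_2]$,
and then $Z_{k,2}(2)$ during a time interval $[t_3,t_4]$. When
$\bar u\in Z_{k,1}(1)$ its speed is exactly $2\ell/T$, and when
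$\bar u\in Z_{k,2}(1)$ it is exactly $2\ell/T'$. Hence
$$t_2-t_1\ge(1-\kappa/8)T,\qquad t_4-t_3\ge T'/2 .$$
When $u$ is within $2\theta$ of $Z_{k,1}(1)$, its speed is at least $2\ell/T$.
At the other times of $[\alpha,t_3]$ it is at least $30\ell/d$. Hence
$$t_3-\alpha\le(1+\kappa/4)T+d .$$
Let $j=\lceil t_3+d\rceil$. Then $j\le t_4$, and (\ref{eq:T}) gives
$$(1-\kappa)T\le t_2-t_1-d\le j-\alpha\le(1+\kappa)T .$$

On $[\alpha,j]$ we have $\dot y=-b(t)\bar y$, where
$$b=a(\bar s)+\eps\chi_{k,1}(\bar u)+c'(\bar y)/\bar y\in[0,3],$$
the last term being $0$ if $\bar y=0$. By (P), $s\ge3/2$ on $[t_1+d,t_2]$, so
that $b\ge1+\eps$ there. Therefore
$$\int_\alpha^jb\ge(1+\eps)(1-\kappa)T\ge(1+\eps/2+\kappa)T,\qquad
\int_t^jb\ge j-t-2\kappa T .$$
Variation of constants in $\dot y=-by-b(\bar y-y)$ yields (\ref{eq:y}). It also
yields $|y(j)|\le w/4+\theta\le1$.

By (P) again, $s(t_3+d)\le-3/2$. This inequality persists as long as
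$u\le u_{k+1}$, because $\partial_sV\ge0$ near $s=-3/2$ in the rest of the
cycle. During that time $a(\bar s)=0$, and
$$\dot y=\delta\psi_k(\bar u)Q_k'(\bar y)-c'(\bar y).$$
Until time $t_4$ we have $\psi_k(\bar u)=0$, so $y$ is constant on $[j,t_4]$.
Since $t_4\ge T'/2$, we have $\|X-Y\|\le\omega/2$ after time $t_4$. In both
cases (i) and (ii), $Q_k$ is constant on $[y(j)-\omega,y(j)+\omega]$. So $y$
remains equal to $y(j)$ as long as $u\le u_{k+1}$.

In case (i), $Q_k(\bar y)=0$. Then $\dot u=0$ whenever $u\in Z_{k,3}(1/2)$, and
$u$ never crosses this interval. In case (ii), $Q_k(\bar y)=1$ after time $t_4$.
Then $\dot u\ge v_k$ throughout the cycle, and $u$ reaches $u_{k+1}$ between the
times $t_4\ge S_{k+1}$ and $\alpha+\Delta_k$. \qed

\begin{proposition}\label{prop:length}
Every forward orbit has finite length. In particular $V$ is admissible.
\end{proposition}

\prf Along an orbit $u$ is monotone, and $(s,y)$ eventually lies in $[-3,3]^2$.
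Suppose that $u<1$ and $u\to1$. After a shift of time, Lemma \ref{lem:cycle}
applies to some cycle with $X=Y$. By (\ref{eq:y}) we are in case (i), a
contradiction. So either $u\ge1$ at all times, or $u$ tends to a point of some
$Z_{k,3}(1)$.

In both cases we eventually have $\dot s=-a'(s)g(y)-c'(s)$. Thus $s$ is
eventually monotone and $a(s)$ is eventually nonincreasing. In the first case
$|y|$ is nonincreasing. In the second case, for large $t$,
$$\frac{\dot y}u=G(t,y):=\delta_kQ_k'(y)-\frac{a(s(t))g'(y)+c'(y)}{u(t)} .$$
The sign of $y$ is constant. If $y>0$, then $\partial_tG\ge0$, and the function
$\zeta=\dot y/u$ satisfies $\dot\zeta\ge(u\,\partial_yG)\zeta$. Once
nonnegative, it remains so. The case $y<0$ is symmetric. Hence the three
coordinates are bounded and eventually monotone. \qed

The next lemma shows that a path can fail to converge only by running through
the cycles.

\begin{lemma}\label{lem:run}
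Let $(X,Y)$ be a bounded exponential perturbed orbit such that $Y$ does not
converge. Then $u(t)\to1$, and for infinitely many $k$ there is $\alpha\ge S_k$
with $Y(\alpha)\in[-3,3]^2\times\{u_k\}$.
\end{lemma}

\prf A coordinate which does not converge crosses every compact interval lying
strictly between its lower and upper limits infinitely often, in both
directions. This is impossible if, on one such nontrivial interval, its
derivative has a constant weak sign up to an integrable function of time.

The limit set lies in $\crit(V)\subset\{u\le2\}$. So (\ref{eq:clock}) and this
observation show that $u$ has a limit $u_\infty$.

Suppose that $u_\infty\in Z_{k,3}(1)$. For large $t$, we have
$\dot s=-a'(\bar s)g(\bar y)\le0$ when $s$ is in a given compact subinterval of
$]-2,2[$. The interval of limit values of $y$ lies in $\NN_k$. On a compact
subinterval of its interior which avoids $0$, the derivative
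$\dot y=-a(\bar s)\bar y$ has a constant weak sign. Hence $Y$ converges, which
is excluded.

The same argument applies if $\int^\infty(1-u)^+dt<\infty$. Indeed
$\|\nabla W(X)\|\le C(1-\bar u)^+$ is then integrable, and the two formulas for
$\dot s$ and $\dot y$ hold on compact subintervals of $]-2,2[$ up to this error.

Therefore $u_\infty=1$ and $\int^\infty(1-u)^+dt=\infty$. From some time on, $u$
is nondecreasing and less than $1$. For large $k$, let $\alpha_k$ be the time at
which it then reaches $u_k$. Since $\sum2^{-k}\alpha_{k+1}=\infty$, we have
$\alpha_k>k^2$ for infinitely many $k$. For such a large $k$,
$\|X-Y\|\le\ell_k/2$ after time $\alpha_k$. Crossing $Z_{k,2}(1/2)$ then takes a
time $T_k'/2\ge S_{k+1}$, so $\alpha_{k+1}\ge S_{k+1}$. \qed

\paragraph{Proof of Theorem \ref{th:ex}}
Assertions (a) and (b) are Proposition \ref{prop:length} and (\ref{eq:spec}). By
(\ref{eq:spec}) and Proposition \ref{prop:BH}, no gain $A<1/2$ is bad. Let
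$A\ge1/2$, so that $\lambda\le1$, and let $(X,Y)$ be as in Example \ref{ex:alg}.

{\em Step 1: the value of $y$ records the gain.} The set
$E_j=\{0\}\cup\partial\NN_1\cup\dots\cup\partial\NN_j$ has at most $6j+1$
points. Let $\Omega_N$ be the event that, for all real $t\ge\tau_N$ and all
integers $j\ge\tau_N$,
\begin{equation}\label{eq:typ}
\|X(t)-Y(t)\|\le te^{-\lambda t},\qquad
\dist(y(j),E_j)\ge j^{-3}e^{-\lambda j}.
\end{equation}
Since $\nabla V$ is bounded, $\|X-Y\|\le\|M_n\|+C\sigma_n$ on
$[\tau_n,\tau_{n+1}[$. By Example \ref{ex:gauss}, the second inequality in
(\ref{eq:typ}) fails with conditional probability $O(j^{-2})$. The same example
controls $\|M_n\|$. Hence $\Pr(\Omega_N|\FF_N)\ge1-o(1)$, with a deterministic
$o(1)$.

Work on $\Omega_N$. Let $k$ be so large that $1/k\le\lambda$ and
$te^{-\lambda t}\le1/t$ for $t\ge k$. Suppose that $Y(\alpha)$ is as in Lemma
\ref{lem:cycle}, with $\alpha\ge\max(S_k,\tau_N)$. As $\lambda\le1$,
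(\ref{eq:y}) gives
\begin{equation}\label{eq:two}
j^{-3}e^{-\lambda j}\le|y(j)|\le\frac w4+3j^2e^{2\kappa T-\lambda j}.
\end{equation}
If $j\ge J$, then $|y(j)|\le w/2$. If $j<J$, then
$\dist(y(j),\partial\NN_k)\ge2\omega$ by (\ref{eq:typ}), since $j\ge k$. So,
however large $\alpha$ may be,
\begin{equation}\label{eq:dich}
\mbox{case (i) occurs if }y(j)\in\NN_k,\mbox{ and case (ii) occurs otherwise.}
\end{equation}
If in addition $\alpha\le\kappa T$, then $|j-T|\le2\kappa T$, and
(\ref{eq:two}) and (\ref{eq:T}) give
\begin{equation}\label{eq:read}
\Big|\frac1T\log\frac1{|y(j)|}-\lambda\Big|\le5\kappa=\frac14\min(\eps_k,\rho_k).
\end{equation}

{\em Step 2: gains outside $\BB$.} Let $A\notin\BB$. Almost surely the path is
bounded and $\Omega_N$ holds for some $N$. Suppose that the path does not
converge. By Lemma \ref{lem:run}, $u\to1$ and Step 1 applies to some cycle $k_0$,
at a time $\alpha_{k_0}$. Case (i) is incompatible with $u\to1$. By
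(\ref{eq:dich}) and induction, case (ii) occurs in every cycle $k\ge k_0$, and
the entry times satisfy
$$S_k\le\alpha_k\le\alpha_{k_0}+\sum_{i<k}\Delta_i .$$
By (\ref{eq:T}), $\alpha_k\le\kappa_kT_k$ for large $k$. By (\ref{eq:Ik}), we can
choose such a $k$ with $\lambda\in I_k$. Then (\ref{eq:read}) gives
$y(j)\in\NN_k$, a contradiction. Thus $A\notin\BB(V)$.

{\em Step 3: gains in $\BB$.} Let $A\in\BB$. Take $k_0$ large, so that in
particular $\dist(\lambda,I_k)>\rho_k$ for $k\ge k_0$. Take $N$ with
$\tau_N\in[S_{k_0},S_{k_0}+1]$. Since $x_N$ has a positive density and
$\Pr(\Omega_N|\FF_N)\ge1/2$, the event
$$\Omega_N\cap\Big\{x_N\in[-1,1]^2\times
\big[u_{k_0}+\tfrac14\ell_{k_0},u_{k_0}+\tfrac34\ell_{k_0}\big]\Big\}$$
has positive probability. On this event, Step 1 applies to cycle $k_0$ with
$\alpha_{k_0}=\tau_N$.

Suppose that cycle $k\ge k_0$ is entered at a time
$\alpha_k\in[S_k,S_{k_0}+1+\sum_{i<k}\Delta_i]$. Then
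$\alpha_k\le\kappa_kT_k$, so (\ref{eq:read}) holds. Since $\lambda\le1$ and
$\dist(\lambda,I_k)>\rho_k$, it shows that $y(j)\notin\NN_k$. Case (ii) occurs,
and the hypothesis holds for $k+1$. So $s$ oscillates forever between $-3/2$ and
$3/2$. Thus $A\in\BB(V)$, and (c) is proved.

{\em Step 4: steps $An^{-\beta}$.} Replace (\ref{eq:typ}) by
$$\|X(t)-Y(t)\|\le t^{-\nu/2},\qquad|y(j)|\ge j^{-\nu-2}.$$
Example \ref{ex:gauss} again gives $\Pr(\Omega_N|\FF_N)\ge1-o(1)$. Start as in
Step 3, with $k_0\ge\max(2/\nu,\nu+2)$. If $\alpha_k\le\kappa T$, then $j\le2T$,
and (\ref{eq:T}) gives $|y(j)|\ge(2T)^{-k}\ge2e^{-\rho T/2}$. Hence
$\dist(y(j),\NN_k)\ge e^{-\rho T/2}\ge2\omega$. Case (ii) occurs in every cycle,
which proves (d).

{\em Step 5: general $A_0$ and $m$.} Let $\eta=1/(2A_0)$, build $V$ for the set
$\eta\BB$, and put $\hat V(x)=V(\eta x)/\eta$. If $(x_n)$ is the algorithm for
$\hat V$ with steps $\gamma_n$, then $(\eta x_n)$ is the algorithm for $V$ with
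steps $\eta\gamma_n$. The Hessian is multiplied by $\eta$, so $\hat V$ has the
required properties.

For $m>3$, add $c(x^4)+\dots+c(x^m)$ to the potential. The new coordinates
evolve separately and contribute only the eigenvalue $0$ at critical points.
They are monotone along the flow, and they converge for every gain by Theorem
\ref{th:transit}. \qed

\paragraph{Discussion of the assumptions}
By Theorem \ref{th:transit}, or by \cite{Tadic}, a potential with a bad gain
cannot be analytic. Gaussian noise is used in Theorems \ref{th:ex} and
\ref{th:lsc}, and we make no claim that Theorem \ref{th:main} (ii) extends to
arbitrary martingale noise. Nor do we decide here whether assertion (d) of
Theorem \ref{th:ex} can hold in the plane.

\begin{thebibliography}{99}

\bibitem{AMA}
P.-A. Absil, R. Mahony and B. Andrews, \emph{Convergence of the iterates of
descent methods for analytic cost functions}, SIAM J. Optim. \textbf{16} (2005),
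531--547.

\bibitem{B99}
M. Bena\"{\i}m, \emph{Dynamics of stochastic approximation algorithms},
S\'eminaire de Probabilit\'es XXXIII, Lecture Notes in Math. 1709, Springer,
1999, 1--68.

\bibitem{B16}
M. Bena\"{\i}m, \emph{On strict convergence of stochastic gradients},
arXiv:1610.03278 (2016).

\bibitem{BH96}
M. Bena\"{\i}m and M. W. Hirsch, \emph{Asymptotic pseudotrajectories and chain
recurrent flows, with applications}, J. Dynam. Differential Equations \textbf{8}
(1996), 141--176.

\bibitem{DK}
S. Dereich and S. Kassing, \emph{Convergence of stochastic gradient descent
schemes for \L ojasiewicz-landscapes}, arXiv:2102.09385 (2021).

\bibitem{HR}
J. K. Hale and G. Raugel, \emph{Convergence in gradient-like systems with
applications to PDE}, Z. Angew. Math. Phys. \textbf{43} (1992), 63--124.

\bibitem{Hirsch}
M. W. Hirsch, \emph{Asymptotic phase, shadowing and reaction-diffusion systems},
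Differential equations, dynamical systems and control science, Lecture Notes in
Pure and Appl. Math. 152, Marcel Dekker, 1994, 87--99.

\bibitem{Kar}
K. Karatapanis, \emph{One-dimensional system arising in stochastic gradient
descent}, arXiv:1802.06760 (2018).

\bibitem{Kong}
W. Kong, \emph{A mini-batch counterexample to last-iterate convergence in
definable optimization}, arXiv:2608.19074 (2026).

\bibitem{Loja}
S. \L ojasiewicz, \emph{Une propri\'et\'e topologique des sous-ensembles
analytiques r\'eels}, Les \'Equations aux D\'eriv\'ees Partielles, \'Editions du
CNRS, Paris, 1963, 87--89.

\bibitem{PdM}
J. Palis and W. de Melo, \emph{Geometric theory of dynamical systems}, Springer,
1982.

\bibitem{Pem90}
R. Pemantle, \emph{Nonconvergence to unstable points in urn models and
stochastic approximations}, Ann. Probab. \textbf{18} (1990), 698--712.

\bibitem{Pem91}
R. Pemantle, \emph{When are touchpoints limits for generalized P\'olya urns?},
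Proc. Amer. Math. Soc. \textbf{113} (1991), 235--243.

\bibitem{RT}
O. Raimond and P. Tarr\`es, \emph{Non-convergence to unstable equilibriums for
continuous-time and discrete-time stochastic processes}, arXiv:2311.02978
(2023).

\bibitem{RZ}
R. R\'{\i}os-Zertuche, \emph{Examples of pathological dynamics of the
subgradient method for Lipschitz path-differentiable functions}, Math. Oper.
Res. \textbf{47} (2022), 3184--3206.

\bibitem{Tadic}
V. B. Tadi\'c, \emph{Convergence and convergence rate of stochastic gradient
search in the case of multiple and non-isolated extrema}, Stochastic Process.
Appl. \textbf{125} (2015), 1715--1755.

\end{thebibliography}
\end{document}
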